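# Convex Basins in Single-Index Models Are Always Reachable: Sharp Radius Bounds and the Optimal Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Chatterjee and Batra (2026) recover Gaussian Single-Index Models (SIMs) under heavy-tailed noise and strong adversarial contamination. They need two properties of the link: the population squared loss must be convex on a ball of constant radius around the truth, and a separate condition must let a spectral method find that ball. We determine what the first property is worth without the second. The widest convex basin of a link with information exponent at least $k$ has radius $(1+o(1))/\sqrt{k}$. For generative exponent at least $k$, it has radius $(1+o(1))/\sqrt{2k}$. It follows that every basin can be reached in polynomial time. As $R\to0$, a basin of radius $R$ allows robust recovery to error $O(\sigma\sqrt\epsilon)$ from $d^{(1+o(1))/(4R^2)}$ samples. We then construct smooth bounded links with a well-conditioned basin of radius $R$ on which statistical query algorithms need $d^{(1-o(1))/(4R^2)}$ samples, even without contamination. The exponent, including the constant $1/4$, is therefore optimal for such algorithms.

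## 1 Introduction

In a Gaussian SIM one observes
$$Y=f(X^\top\beta^\star)+\zeta,\qquad X\sim\mathcal N(0,\mathbf I_d),\tag{1}$$
with a known link $f$, and estimates the unit vector $\beta^\star$. Two integers govern the cost of doing so efficiently. The *information exponent* (IE) governs methods that correlate with the raw label (Dudeja and Hsu, 2018; Ben Arous et al., 2021). The *generative exponent* (GE) governs general statistical query (SQ) algorithms, which need about $d^{\mathrm{GE}/2}$ samples (Damian et al., 2024).

Das et al. (2026) take a geometric approach to the robust version of the problem. They prove that, under mild regularity, the population squared loss is convex on a ball around $\beta^\star$ whose radius does not depend on $d$. To enter that ball they also assume *Expected Squared Convexity* (ESC), that is, $\mathbb E[(f^2)''(Z)]>0$ for standard Gaussian $Z$. ESC forces $\mathrm{GE}\le2$. They treat the existence of a basin and its reachability as separate matters, and leave higher exponents and label transforms open. This suggests the following question.

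**Question 1.** Does a convex basin of radius $R$ imply, by itself, that the basin can be reached efficiently? If so, how many samples does this take?

**Our Contributions:** The answer is yes, and we find the sample exponent up to a factor $1+o(1)$.

**Theorem 1.1 (Informal).** *As $R\to0$, the following hold.*

1. *Every regular link with a convex basin of radius $R$ can be recovered to error $O(\sigma\sqrt\epsilon)$ from $n=d^{(1+o(1))/(4R^2)}$ samples in $\mathrm{poly}(n)$ time. The contamination level $\epsilon$ may be a constant. The noise may be heavy-tailed, with variance $\sigma^2$ up to $e^{1/R}$ times that of the signal.*
2. *Some smooth bounded link with a strongly convex basin of radius $R$ requires $d^{(1-o(1))/(4R^2)}$ samples for efficient SQ algorithms, even on uncontaminated data.*

Thus ESC can be removed from the recovery theorem of Das et al., but near-linear sample complexity cannot be kept.

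### 1.1 Technical Overview

Near $\beta^\star$, a Hermite component of degree $j$ contributes a multiple of about $1-e^{-j\theta^2/2}$ to the loss at angle $\theta$. This function is concave beyond $\theta=1/\sqrt j$. A basin of radius $R$ should therefore force Hermite weight at degree at most about $1/R^2$. We prove this, and the bound is attained.

That argument suggests the sample exponent $1/(2R^2)$, which is too large by a factor of two. Weight at degree $D$ makes the link correlate with a wave $e^{itz}$, where $t^2$ is at most about $D$. This wave is the square of $e^{itz/2}$, which polynomials of degree about $D/4$ approximate in $L^2$. Squaring gives an $L^1$ approximation of degree about $D/2$. An $L^1$ approximation suffices once the label has been made bounded.

**Contribution 1.** A basin of radius $R$ forces $\mathrm{IE}\le(1+o(1))/R^2$ and $\mathrm{GE}\le(1+o(1))/(2R^2)$. A single label transform, soft clipping, witnesses the second bound for every link.

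For the converse, the link $\cos\omega z$ has a basin of radius about $1/\omega$. Its generative exponent is only $2$, because its low Hermite coefficients are small but not zero. To reach $\mathrm{GE}\ge k$, *every* superlevel set of the link must be exactly orthogonal to the Hermite polynomials of degrees $1,\dots,k-1$. We achieve this by moving the endpoints of all these sets by exponentially small amounts. There are two endpoints per period, and a sampling inequality shows that this is enough as soon as $\omega^2$ exceeds $2k$ by a constant factor.

**Contribution 2.** For $\omega^2=(2+o(1))k$, some smooth link close to $1+\cos\omega z$ has $\mathrm{GE}\ge k$. Hence Contribution 1 is sharp.

Das et al. initialize by robust PCA on the vectors $YX$. We apply the same subroutine to Hermite features of $X$, weighted by the clipped label.

**Contribution 3.** This initializer enters the basin with the optimal sample exponent under strong contamination. It needs neither ESC nor a fourth moment of the noise.

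#### 1.1.1 Related Work

The Hermite expansion of the loss on the sphere is standard (Dudeja and Hsu, 2018; Bietti et al., 2022). So is the passage from noise stability to low-degree Hermite weight (Klivans et al., 2008), which underlies our crude bound $\mathrm{IE}=O(1/R^2)$. Recent landscape results such as Liu et al. (2023) and Montanari and Saeed (2026) concern the empirical loss. We know of no earlier sharp bound on the radius of the population basin in terms of either exponent.

Damian et al. (2024) prove the SQ lower bound that we invoke. They also construct smooth links of every generative exponent, but without control of the basin. Diakonikolas, Kane and Zarifis (2020) move interval endpoints to build a single moment-matching set. Periodic links are known to be hard when their frequency grows with $d$ (Song et al., 2021); our frequency is constant. Our sampling inequality is a form of the interlaced sampling of Kohlenberg (1953).

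The different roles of $L^1$ and $L^2$ polynomial approximation appear in agnostic learning (Diakonikolas, Kane, Pittas and Zarifis, 2021). Label preprocessing for spectral methods is studied by Mondelli and Montanari (2018). For adversarial *labels*, Wang et al. (2024) and Diakonikolas, Iakovidis, Kane and Ren (2025) give algorithms beyond exponent two. Like the latter, we read directions off the matrix $\mathbb E[\nabla p\nabla p^\top]$ of a polynomial $p$.

### 1.2 Organization of the paper

Section 2 gives definitions and tools. Section 3 states the radius bounds and the construction. Section 4 gives the algorithm, the lower bound and two applications. Section 5 discusses what remains open. Deferred proofs appear in full in the appendices.

## 2 Preliminaries

**Notation.** We write $Z=X^\top\beta^\star$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Gaussian $L^2$ norm. The closed ball is $\mathcal B(\beta^\star,R)$, and always $d\ge2$. The orthonormal Hermite polynomials are $h_j$, and $\Pi_D$ is the projection onto degree at most $D$. We put $\hat g(t)=\mathbb E[g(Z)e^{itZ}]$. A Poisson variable of mean $\lambda$ is written $\mathrm{Poi}(\lambda)$.

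**Problem Setup.** A *link* is a non-constant function $f=\sum_ja_jh_j$ with $\|f\|<\infty$. It is *standardized* if $a_0=0$ and $\|f\|=1$. It is *regular* if it is $C^2$ and $f,f',f''$ grow at most polynomially. Its exponents are
$$\mathrm{IE}(f)=\min\{j\ge1:a_j\ne0\},\qquad \mathrm{GE}(f)=\min\{j\ge1:\mathbb E[h_j(Z)\mid f(Z)]\not\equiv0\}.$$

**Definition 2.1 (The Model).** We draw $n$ independent samples from (1), where $\mathbb E[\zeta\mid X]=0$ and $\mathbb E[\zeta^2\mid X]\le\sigma^2$ for a known $\sigma>0$. An adversary who sees all the samples replaces up to $\epsilon n$ of them. The error $\mathrm{dist}(\beta,\beta^\star)$ is $|\beta-\beta^\star|$, minimized over the sign of $\beta$ when $f$ is even.

Up to an additive constant, the population squared loss is
$$\mathcal L(\beta)=\tfrac12\mathbb E\big[(f(X^\top\beta)-f(Z))^2\big].$$

**Definition 2.2 (Basin).** The link *has a basin of radius $R$* if $\mathcal L$ is finite and convex on $\mathcal B(\beta^\star,R)$. The supremum of such radii is $R(f)$.

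This does not depend on $d$. Indeed, $\mathcal L$ depends only on $\beta^\top\beta^\star$ and the length of the orthogonal part of $\beta$, and an even convex function is nondecreasing in the absolute value of its argument. Standardizing $f$ changes neither $R(f)$ nor the exponents.

**Definition 2.3 (Spread).** For $m\ge1$, let
$$\Delta_m(g)=\max\big\{\,|\mathbb E[(g(Z)-\mathbb Eg)\,p(Z)^2]| : \deg p\le m,\ \|p\|=1\big\}.$$

This is the operator norm of the symmetric form $(p,q)\mapsto\mathbb E[(g-\mathbb Eg)pq]$ on polynomials of degree at most $m$. Products of such polynomials span all polynomials of degree at most $2m$. Hence $\Delta_m(g)>0$ exactly when $\mathrm{IE}(g)\le2m$. If $g$ is a function of $f$, this implies $\mathrm{GE}(f)\le2m$.

### 2.1 Tools

We use three standard Hermite facts. For unit $\beta$,
$$\mathcal L(\beta)=\sum_{j\ge1}a_j^2\big(1-(\beta^\top\beta^\star)^j\big).\tag2$$
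The Hermite coefficients of a wave satisfy
$$|\hat h_j(t)|^2=\mathbb P(\mathrm{Poi}(t^2)=j).\tag3$$
A polynomial $w$ of degree at most $D$ satisfies
$$\|w'\|\le\sqrt D\,\|w\|,\qquad\|zw\|\le2\sqrt{D+1}\,\|w\|.\tag4$$
The last bound also holds for multivariate $w$, with $z$ replaced by a unit linear form.

**Lemma 2.1 (Robust PCA; Jambulapati et al., 2024, as stated in Das et al., 2026, Lemma 2.3).** *Let $\xi\in\mathbb R^N$ satisfy $\mathbb E\langle\xi,u\rangle^4\le C_4^4(\mathbb E\langle\xi,u\rangle^2)^2$ for all $u$, and let $C_4^2\sqrt\epsilon$ be below an absolute constant. From $\tilde O(C_4^2N\epsilon^{-3/2})$ samples with contamination $\epsilon$, a polynomial-time algorithm finds, with high probability, a unit $u$ with*
$$\mathbb E\langle\xi,u\rangle^2\ge\big(1-O(C_4^2\sqrt\epsilon)\big)\,\lambda_{\max}(\mathbb E\xi\xi^\top).$$

**Lemma 2.2 (Robust mean estimation; Diakonikolas, Kane and Pensia, 2020).** *Let $\epsilon$ be below an absolute constant. Draw $n\ge C(d\log d+\log(1/\tau))/\epsilon$ samples from a law on $\mathbb R^d$ with covariance $\Sigma$. With probability $1-\tau$ over these samples, a polynomial-time algorithm, given $\epsilon$ and any $\epsilon$-contamination of them, estimates the mean to error $O(\sqrt{\epsilon\|\Sigma\|_{\mathrm{op}}})$.*

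The oracle $\mathrm{VSTAT}(n)$ models access to $n$ samples. It returns the mean $\pi$ of a $[0,1]$-valued query up to error $\sqrt{\pi(1-\pi)/n}+1/n$.

**Lemma 2.3 (Damian et al., 2024, Theorem 3.2).** *Fix a Gaussian SIM with $\mathbb EY^2<\infty$ and noise independent of $X$. Let $k^\star$ be the least $j\ge1$ with $\mathbb E[h_j(Z)\mid Y]\not\equiv0$. An algorithm that makes $\mathrm{poly}(d)$ queries to $\mathrm{VSTAT}(n)$ and finds a unit vector with constant correlation with $\beta^\star$ needs $n=\Omega(d^{k^\star/2})$.*

## 3 The Largest Radius of a Convex Basin

**Theorem 3.1.** *The following hold, with $o(1)\to0$ as $k\to\infty$.*

- *(a) Every link with a basin of radius $R\le1$ has $\mathrm{IE}(f)\le11/R^2$.*
- *(b) $\sup\{R(f):\mathrm{IE}(f)\ge k\}=(1+o(1))/\sqrt k$.*
- *(c) $\sup\{R(f):\mathrm{GE}(f)\ge k\}=(1+o(1))/\sqrt{2k}$.*

The upper bounds assume no smoothness and no strong convexity. They rest on two lemmas.

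**Lemma 3.1 (A basin forces low-degree weight).** *For each $\delta\in(0,1)$ there is $c>0$ such that, for all small enough $R$, every standardized link with a basin of radius $R$ satisfies*
$$\|\Pi_Df\|\ge c,\qquad D=\lfloor(1+\delta)/R^2\rfloor.$$
*Moreover, $\mathbb E[f^2\,\mathbb I(Z^2>R^{-3/2})]\to0$ as $R\to0$, uniformly over such links.*

**Lemma 3.2 (Clipping halves the degree).** *Fix $\delta,c\in(0,1)$ and let $D\ge D_0(\delta,c)$. Let $f$ be standardized, with $\|\Pi_Df\|\ge c$ and $\mathbb E[f^2\,\mathbb I(Z^2>D^{3/4})]\le c^2/16$. Put $B=\exp(D^{7/8})$ and $m=\lceil(1+\delta)D/4\rceil$. Then*
$$B\,\Delta_m(\tanh(f/B))\ge\exp(-D^{4/5}).$$
*In particular, $\mathrm{GE}(f)\le2m$.*

The lower bound in (c) comes from the following construction.

**Theorem 3.2 (Extremal links).** *Fix $\delta\in(0,1/2)$, let $k\ge k_0(\delta)$, and put $\omega=\sqrt{2(1+\delta)k}$. There is a $C^\infty$ link $f:\mathbb R\to[0,2]$, with all derivatives bounded, such that:*

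1. $\mathrm{GE}(f)\ge k$;
2. $|f(z)-1-\cos\omega z|\le\delta$, $\ |f'(z)+\omega\sin\omega z|\le\delta\omega$, *and* $|f''(z)|=O_\delta(\omega^2)$ *for all $z$;*
3. $\tfrac\delta4\omega^2\,\mathbf I_d\preceq\nabla^2\mathcal L(\beta)\preceq\omega^2\,\mathbf I_d$ *on* $\mathcal B(\beta^\star,(1-\delta)/\omega)$.

The condition number of this basin does not grow with $k$. By items 2 and 3, the link also satisfies Assumption 2.1 of Das et al. with radius $\Omega_\delta(1/\sqrt k)$.

*Proof Sketch.* The superlevel sets of $\cos\omega z$ are periodic unions of intervals. Polynomials of degree below $k$, multiplied by the Gaussian density, have almost no frequencies above $\sqrt{2k}$. So each superlevel set meets the required moment conditions up to an exponentially small error. The derivative of these conditions with respect to the endpoints is a sampling operator, and we show that it is invertible. A contraction argument then removes the errors. The corrections vary slowly with the level, so the corrected sets remain nested and define a link. The full proof is in Appendix A.4.

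## 4 Robust Recovery from a Basin Alone

**Theorem 4.1 (Upper bound).** *Let $f$ be a regular link with a basin of radius $R\le1$. There is $\epsilon_0=\epsilon_0(f,\sigma,R,m)>0$ such that the following holds for $\epsilon\le\epsilon_0$, in the model of Definition 2.1. Algorithm 1 uses $n=\tilde O(d^m\epsilon^{-3/2})$ samples and $\mathrm{poly}(n)$ time, and with high probability returns $\hat\beta$ with*
$$\mathrm{dist}(\hat\beta,\beta^\star)=O(\sigma\sqrt\epsilon).$$
*The implied constants do not depend on $d$ or $\epsilon$. The exponent $m$ can be chosen as follows.*

- *(a) In all cases, $m=\lceil\mathrm{IE}(f)/2\rceil\le6/R^2$.*
- *(b) For $\delta\in(0,1)$, if $R\le R_0(\delta)$ and $\sigma^2\le e^{1/R}\,\mathrm{Var}f(Z)$, then $m\le(1+\delta)/(4R^2)$.*

**Theorem 4.2 (Lower bound).** *Let $\delta\in(0,1)$ and $R\le R_0(\delta)$. There is a smooth bounded link, whose loss is strongly convex on $\mathcal B(\beta^\star,R)$ with condition number at most $16/\delta$, with the following property. For any centered noise of finite variance independent of $X$, and with no contamination, an algorithm that makes $\mathrm{poly}(d)$ queries to $\mathrm{VSTAT}(n)$ needs*
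$$n=\Omega\big(d^{(1-\delta)/(4R^2)}\big)$$
*to obtain constant correlation with $\beta^\star$.*

*Proof.* Put $\delta'=\delta/4$ and $k=\lfloor(1-\delta')^2/(2(1+\delta')R^2)\rfloor$. For small $R$ we have $k\ge(1-\delta)/(2R^2)$. Theorem 3.2 with $\delta'$ gives a link with the stated basin and $\mathrm{GE}\ge k$. Since $\zeta$ is independent of $Z$, we get $\mathbb E[h_j(Z)\mid Y]=0$ for $1\le j<k$. Now apply Lemma 2.3. ∎

For the algorithm, we shift and rescale the labels so that $f$ is standardized. Let $\Phi_\ell(x)$ list an orthonormal basis of the polynomials on $\mathbb R^d$ of degree at most $\ell$.

> **Algorithm 1: Robust recovery by lifted PCA**
>
> **Input:** contaminated samples, a clipping level $B$, a degree $\ell\le m$, and a sign $s$.
>
> 1. Form $\xi_i=\sqrt{2+s\tanh(y_i/B)}\;\Phi_\ell(x_i)$.
> 2. Run robust PCA on the $\xi_i$. Read its output as a polynomial $p$ with $\|p\|=1$.
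> 3. From the coefficients of $p$, compute $\Gamma=\mathbb E[\nabla p\nabla p^\top]$ and its top unit eigenvector $v$.
> 4. Run robust gradient descent from $v$ and from $-v$, and normalize both results.
> 5. **Output** the result with the smaller robustly estimated loss.

### 4.1 Warm Start via Lifted PCA

**Lemma 4.1.** *Let $R\le1$, and suppose that $m$ and $B$ satisfy*
$$\sigma^2/B^2\le10^{-4}R^2m^{-4}\,\Delta_m(\tanh(f/B)).\tag5$$
*There are $\ell\le m$ and $s\in\{\pm1\}$, determined by $f,m,B$, with the following property. For $\epsilon$ below a constant independent of $d$, steps 1–3 use $\tilde O(d^m\epsilon^{-3/2})$ samples and give $\min_\pm|\pm v-\beta^\star|\le R/2$ with high probability.*

*Proof Sketch.* A polynomial that spends one degree on a direction orthogonal to $\beta^\star$ has only $\ell-1$ degrees left for the signal. We choose $\ell$ so that the last degree strictly increases the top eigenvalue. Every near-maximizer is then close to a non-constant function of $Z$ alone. See Appendix B.1.

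### 4.2 Robust Gradient Descent

The refinement follows Prasad et al. (2020) and Das et al. (2026). We prove it in Appendix B.2, because our basin need not be strongly convex and the sign of $v$ is unknown.

**Lemma 4.2.** *Let $f$ be regular with a basin of radius $R\le1$, and suppose $\min_\pm|\pm v-\beta^\star|\le R/2$. For $\epsilon$ below a constant independent of $d$, steps 4–5 use $\tilde O(d/\epsilon)$ samples and reach error $O(\sigma\sqrt\epsilon)$ with high probability.*

**Proof of Theorem 4.1.** By Lemmas 4.1 and 4.2, it suffices to verify (5).

For (a), let $B\to\infty$. Dominated convergence gives $B\Delta_m(\tanh(f/B))\to\Delta_m(f)>0$, while $\sigma^2/B\to0$. So (5) holds for large $B$. The bound on $m$ follows from Theorem 3.1(a).

For (b), apply Lemmas 3.1 and 3.2 with $\delta/3$. For small $R$ they give $m\le(1+\delta)/(4R^2)$ and $B\Delta_m(\tanh(f/B))\ge\exp(-D^{4/5})$. Also $\sigma^2/B\le\exp(D^{1/2}-D^{7/8})$, so (5) holds. ∎

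### 4.3 Applications

The identity $\mathbb Ef'^2=\sum_jja_j^2$ gives $\mathbb Ef'^2\ge k\,\mathrm{Var}f$ when $\mathrm{IE}(f)\ge k$, with equality for $h_k$. For the generative exponent, the sharp constant is twice as large.

**Corollary 4.1.** *Over regular links, $\inf\{\mathbb Ef'^2/\mathrm{Var}f:\mathrm{GE}(f)\ge k\}=(2+o(1))k$.*

*Proof.* Theorem 3.2(2) gives the upper bound. For the lower bound, standardize $f$ and let $k\ge3$. Then $\mathbb E[Z^2\mid f]=1$, so $\mathbb E[f^2Z^2]=1$, and the tail hypothesis of Lemma 3.2 holds for large $D$. Take $D=\lfloor2(k-3)/(1+\delta)\rfloor$, so that $2m<k$. The lemma forces $\|\Pi_Df\|<\delta$ for large $k$. Hence $\mathbb Ef'^2\ge(1-\delta^2)D$. ∎

Das et al. also ask about other losses. Call $\rho$ *Hilbertian* if $\rho(y-y')=\frac12\|T(y)-T(y')\|_{\mathcal H}^2$ for a continuous injective map $T$ into a real Hilbert space $\mathcal H$. By Schoenberg (1938), the following losses are Hilbertian:

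- $|r|^p$ for $0<p\le2$;
- the pseudo-Huber loss $\sqrt{1+r^2}-1$;
- the Cauchy loss $\log(1+r^2)$;
- the Welsch loss $1-e^{-r^2}$.

**Corollary 4.2.** *Let $\rho$ be Hilbertian and $\mathrm{GE}(f)\ge k$. If $\beta\mapsto\mathbb E\rho(f(X^\top\beta)-f(Z))$ is finite and convex on $\mathcal B(\beta^\star,R)$, then $R\le(1+o(1))/\sqrt{2k}$.*

The proof is in Appendix B.3.

## 5 Discussion and Future Work

The radius of the convex basin determines the worst-case cost of reaching it. Individual links, such as GeLU, can be much cheaper than this worst case. Three questions remain.

**Small Exponents.** Our sharp constants are asymptotic in $k$. We do not know the exact radius above which a basin forces $\mathrm{GE}\le2$.

**Contamination Level.** Our $\epsilon_0$ does not depend on $d$, but our analysis makes it exponentially small in $m$. We have not optimized it.

**Other Losses.** Corollary 4.2 concerns noiseless losses, and it does not cover the exact Huber loss.

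## References

- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- A. Bietti, J. Bruna, C. Sanford, M. J. Song. Learning single-index models with shallow neural networks. *NeurIPS*, 2022.
- A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.
- I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
- I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
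- I. Diakonikolas, D. Kane, N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*, 2020.
- R. Dudeja, D. Hsu. Learning single-index models in Gaussian space. *COLT*, 2018.
- A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: theory and applications. *COLT*, 2024.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- A. Kohlenberg. Exact interpolation of band-limited functions. *J. Appl. Phys.*, 1953.
- K. Liu, Z. Wang, L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221, 2023.
- M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *COLT*, 2018.
- A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
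- A. Prasad, A. S. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. *NeurIPS*, 2024.

## A Omitted Proofs of Section 3

### A.1 Proof of Theorem 3.1(a)

Standardize $f$ and let $k=\mathrm{IE}(f)$. Choose a unit vector $\beta_1$ with $|\beta_1-\beta^\star|=R$, and put $\beta=(2\beta^\star+\beta_1)/3$. Convexity and (2) give $\mathcal L(\beta)\le\mathcal L(\beta_1)/3\le1/3$.

The angle $\vartheta$ between $\beta$ and $\beta^\star$ satisfies
$$\sin^2\vartheta=\frac{R^2}9\cdot\frac{1-R^2/4}{1-2R^2/9}\ge\frac{3R^2}{28}.$$
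No function of $X^\top\beta$ predicts $f(Z)$ better than the conditional expectation does. Therefore
$$\tfrac23\ge2\mathcal L(\beta)\ge1-\sum_ja_j^2\cos^{2j}\vartheta\ge1-e^{-3kR^2/28}.$$
This gives $kR^2\le\frac{28}3\log3<11$. ∎

### A.2 Proof of Lemma 3.1

**Dilations.** Let $R\le1/2$. For $1/2\le s\le1$, a change of variables gives
$$\mathbb Ef(sZ)^2=s^{-1}\,\mathbb E\big[f(Z)^2e^{-(s^{-2}-1)Z^2/2}\big]\le2.\tag6$$
Hence $\mathcal L((1-R)\beta^\star)\le3$. Convexity along the ray through $\beta^\star$ then gives
$$\|f(sZ)-f(Z)\|^2=2\mathcal L(s\beta^\star)\le6(1-s)/R\qquad(1-R\le s\le1).\tag7$$

**The tail.** Take $s=1-R^{5/4}$. By (7), $\mathbb Ef(sZ)^2\ge1-o(1)$. On $\{Z^2>R^{-3/2}\}$, the exponential in (6) is at most $\exp(-R^{-1/4})$. Thus $\mathbb E[f^2\,\mathbb I(Z^2\le R^{-3/2})]\ge1-o(1)$, uniformly in $f$.

**Low-degree weight.** Suppose the first claim fails. Then there is a sequence of standardized links with radii $R\to0$ and $\|\Pi_Df\|\to0$. For each link, consider the probability measure that gives mass $a_j^2$ to the point $jR^2$. Along a subsequence, these measures converge weakly on $[0,\infty]$ to a probability measure $\nu$ supported on $[1+\delta,\infty]$.

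Fix a unit vector $e\perp\beta^\star$. For $t\in[0,1]$, let $\beta_t=\cos(tR)\beta^\star+\sin(tR)e$, which lies in the basin. For $t>0$ we have $\sup_j|\cos^j(tR)-e^{-jR^2t^2/2}|\to0$. So (2) gives
$$\mathcal L(\beta_t)\to G(t):=\int(1-e^{-\lambda t^2/2})\,d\nu(\lambda).$$
Set $G(0)=0$.

The midpoint of $\beta_t$ and $\beta_{t'}$ is $s\beta_{(t+t')/2}$, with $1-R^2/8\le s\le1$. By (7) and rotation invariance, removing the factor $s$ changes $f(X^\top\beta)$ by at most $\sqrt R$ in $L^2$. Convexity of $\mathcal L$ therefore gives
$$\mathcal L(\beta_{(t+t')/2})\le\tfrac12\big(\mathcal L(\beta_t)+\mathcal L(\beta_{t'})\big)+O(\sqrt R).$$
So $G$ is midpoint convex on $[0,1]$.

In particular, $\nu(\{\infty\})\le G(2^{-i})\le2^{-i}$ for all $i$, so $\nu(\{\infty\})=0$. Since $G$ is smooth on $(0,1)$, we also have $G''\ge0$ there. But for $(1+\delta)^{-1/2}<t<1$,
$$G''(t)=\int\lambda(1-\lambda t^2)e^{-\lambda t^2/2}\,d\nu(\lambda)<0.$$
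This is a contradiction. ∎

### A.3 Proof of Lemma 3.2

Below, $c_\delta$ denotes positive constants depending only on $\delta$.

**Step 1: a window.** Let $p=\Pi_Df/\|\Pi_Df\|$ and $r=\lceil D^{3/4}\rceil$. Define
$$\chi(z)=e^{-z^2/2}\sum_{i\le r}\frac{(z^2/2)^i}{i!}=\mathbb P(\mathrm{Poi}(z^2/2)\le r).$$
For $z^2\le r$, Chebyshev's inequality gives $1-\chi(z)\le2/r$. Hence $\|f(1-\chi)\|\le c/4+2/r\le c/2$, and so $\mathbb E[fp\chi]\ge c/2$.

Write $p\chi=q(z)e^{-z^2/2}$, where $q$ is a polynomial of degree at most $D'=D+2r$. By (4),
$$\|q\|\le\sum_{i\le r}\frac{(2D')^i}{i!}\le\exp\big(O(D^{3/4}\log D)\big).$$

**Step 2: a frequency.** Fourier inversion gives
$$\mathbb E[fp\chi]=\frac1{\sqrt{2\pi}}\int\hat q(t)\hat f(-t)\,dt.$$
Here $|\hat f|\le1$. By (3) and Cauchy–Schwarz, $|\hat q(t)|\le\|q\|\,\mathbb P(\mathrm{Poi}(t^2)\le D')^{1/2}$.

Put $t_0^2=(1+\delta/2)D$. For $|t|>t_0$, the last probability is at most $e^{-c_\delta t^2}$ by the Chernoff bound. Therefore
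$$\frac c2\le\|q\|\Big(2t_0\max_{|t|\le t_0}|\hat f(t)|+e^{-c_\delta D}\Big).$$
For large $D$, some $|t|\le t_0$ thus satisfies
$$|\hat f(t)|\ge4\exp(-D^{4/5}).\tag8$$

**Step 3: clipping and squaring.** Let $g=\tanh(f/B)$ and $\tilde g=B(g-\mathbb Eg)$. Then $|\tilde g|\le2B$. Since $|\tanh x-x|\le x^2$, we also have $\mathbb E|\tilde g-f|\le2/B$.

Let $u=\Pi_me^{itz/2}$, a complex polynomial with $\|u\|\le1$. By (3),
$$\|e^{itZ/2}-u\|^2=\mathbb P(\mathrm{Poi}(t^2/4)>m)\le e^{-c_\delta D}.$$
Hence $\mathbb E|e^{itZ}-u^2|\le2e^{-c_\delta D/2}$. A real symmetric matrix has the same operator norm on complex vectors, so
$$B\Delta_m(g)\ge|\mathbb E[\tilde gu^2]|\ge|\hat f(t)|-\frac2B-4Be^{-c_\delta D/2}.$$
The two error terms sum to $o(\exp(-D^{4/5}))$. Together with (8), this proves the lemma. ∎

### A.4 Proof of Theorem 3.2

We first show that control of $f'$ alone determines the basin.

**Lemma A.1.** *For each $\delta\in(0,1/2)$ there is $\delta_1>0$ such that the following holds for large $\omega$. Every regular link with $|f|\le2$ and $|f'(z)+\omega\sin\omega z|\le\delta_1\omega$ satisfies item 3 of Theorem 3.2.*

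*Proof.* Let $U=X^\top\beta$ and $V=X^\top v$, where $|v|=1$. Then
$$v^\top\nabla^2\mathcal L(\beta)v=\mathbb E\big[\big(f'(U)^2+(f(U)-f(Z))f''(U)\big)V^2\big].\tag9$$
Gaussian integration by parts in the direction $\beta$ removes $f''$ and cancels the term $f'(U)^2$. It turns (9) into
$$\frac{\beta^\top\beta^\star}{|\beta|^2}\,\mathbb E[f'(U)f'(Z)V^2]+\frac1{|\beta|^2}\,\mathbb E\big[f'(U)(f(U)-f(Z))(UV^2-2(\beta^\top v)V)\big].$$
On the ball, the second term is $O(\omega)$ and the first prefactor is $1+O(1/\omega)$. Moreover,
$$f'(U)f'(Z)=\tfrac{\omega^2}2\big(\cos\omega(U-Z)-\cos\omega(U+Z)\big)+O(\delta_1\omega^2).$$
We use the identity $\mathbb E[V^2\cos(b^\top X)]=(1-(b^\top v)^2)e^{-|b|^2/2}$. It shows that the term with $U+Z$ is exponentially small. With $b=\omega(\beta-\beta^\star)$, we obtain
$$\omega^{-2}\,v^\top\nabla^2\mathcal L(\beta)v=\tfrac12\big(1-(b^\top v)^2\big)e^{-|b|^2/2}+O(\delta_1+1/\omega).$$
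For $|b|\le1-\delta$, the main term lies in $[0.3\delta,\,1/2]$. ∎

We now build the link. Fix a small $\theta_0=\theta_0(\delta)>0$ and let $J=[\theta_0,\pi-\theta_0]$. Constants $c,C>0$ depend only on $\delta$ and may change from line to line.

**Step 1: the test space.** Let $\mathcal E=\{p(z)e^{-z^2/2}:\deg p<k\}$, with the *Lebesgue* $L^2$ norm $\|\cdot\|_2$. It has an orthonormal basis of Hermite functions $e_0,\dots,e_{k-1}$. These are eigenfunctions of the unitary Fourier transform $\mathcal F$. Mehler's formula gives, for $\tau>0$,
$$\sum_{j<k}e_j(\xi)^2\le e^{2\tau k}\sum_{j\ge0}e^{-2\tau j}e_j(\xi)^2=C_\tau\exp(2\tau k-\xi^2\tanh\tau).$$
Choose $\tau$ small enough that $\tanh\tau>\tau/(1+\delta)$. Then every $q\in\mathcal E$ satisfies
$$|\mathcal Fq(\xi)|\le Ce^{-c\xi^2}\|q\|_2\qquad(|\xi|\ge\omega).\tag{10}$$

Differentiation and multiplication by $z$ each raise the degree by one and have norm at most $\sqrt{2k}$ on $\mathcal E$. Combining this with $\|q\|_\infty^2\le\|q\|_2\|q'\|_2$ gives, for each fixed $i$,
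$$|q^{(i)}(z)|\le k^{O(1)}\|q\|_2/(1+z^2).\tag{11}$$

**Step 2: a sampling inequality.** For $n\in\mathbb Z$, let $x_n^\pm=x_n^\pm(\theta)=(2\pi n\pm\theta)/\omega$. We claim that for large $k$,
$$\sum_{n,\pm}q(x_n^\pm)^2\ge\|q\|_2^2\qquad(q\in\mathcal E,\ \theta\in J).\tag{12}$$

Assume $\|q\|_2=1$ and put $b_l=\int q(z)^2\cos(l\omega z)\,dz$. Poisson summation gives, for every real $\theta$,
$$\sum_{n,\pm}q(x_n^\pm)^2=\frac\omega\pi\Big(1+2\sum_{l\ge1}b_l\cos l\theta\Big).$$
We have $|b_l|\le\int|\mathcal Fq(\xi)||\mathcal Fq(l\omega-\xi)|\,d\xi$. One of the two arguments has modulus at least $l\omega/2$. So (10) and Cauchy–Schwarz give $\sum_{l\ge2}|b_l|\le e^{-ck}$.

The sum of squares is nonnegative at $\theta=0$ and at $\theta=\pi$. This forces $2|b_1|\le1+2e^{-ck}$. For $\theta\in J$, the sum is therefore at least $\frac\omega\pi(1-\cos\theta_0-4e^{-ck})$, which exceeds $1$ for large $k$.

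**Step 3: exact moment matching.** For $\theta\in J$ and $\|q\|_2\le1$, define $\Psi(\theta,q)\in\mathcal E$ by
$$\langle\Psi(\theta,q),w\rangle=\sum_n\int_{x_n^--q(x_n^-)}^{x_n^++q(x_n^+)}w(z)\,dz-\frac\theta\pi\int_{\mathbb R}w(z)\,dz\qquad(w\in\mathcal E).$$
The endpoints move by at most $k^{O(1)}$, and $\sum_n(1+(x_n^\pm)^2)^{-1}=O(\omega)$. So by (11), the series may be differentiated term by term. Thus $\Psi$ is $C^\infty$, and its derivatives of order at most three are bounded by some $\Lambda=k^{O(1)}$.

The indicator of $\bigcup_n[x_n^-,x_n^+]$ has Fourier series $\frac\theta\pi+\sum_{l\ne0}\frac{\sin l\theta}{\pi l}e^{il\omega z}$. By (10),
$$\|\partial_\theta^i\Psi(\theta,0)\|_2\le e^{-ck}\qquad(i=0,1,2).\tag{13}$$
The operator $A_\theta=D_q\Psi(\theta,0)$ satisfies $\langle A_\theta q,w\rangle=\sum_{n,\pm}q(x_n^\pm)w(x_n^\pm)$. By (12), $\|A_\theta^{-1}\|_{\mathrm{op}}\le1$.

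On the ball $\|q\|_2\le2e^{-ck}$, the map $q\mapsto q-A_\theta^{-1}\Psi(\theta,q)$ has derivative of norm at most $2\Lambda e^{-ck}\le1/2$. By (13), it maps this ball to itself. It therefore has a unique fixed point $q_\theta$ there, and $\Psi(\theta,q_\theta)=0$.

At this point, $D_q\Psi$ has an inverse of norm at most $2$. By the implicit function theorem, $q_\theta$ is smooth in $\theta$. Also $\|\partial_\theta^i\Psi(\theta,q_\theta)\|_2\le(1+2\Lambda)e^{-ck}$ for $i=1,2$, where the derivatives are partial. Differentiating $\Psi(\theta,q_\theta)=0$ twice shows that $\partial_\theta q_\theta$ and $\partial_\theta^2q_\theta$ are exponentially small as well.

Put $z_n^\pm(\theta)=x_n^\pm\pm q_\theta(x_n^\pm)$. By (11), uniformly in $n$ and $\theta\in J$,
$$|\partial_\theta^i(z_n^\pm-x_n^\pm)|\le e^{-ck}\qquad(i=0,1,2).\tag{14}$$
So $z_n^+$ increases in $\theta$, $z_n^-$ decreases, and the intervals $z_n^\pm(J)$ are pairwise disjoint and keep their unperturbed order. The sets $S_\theta=\bigcup_n[z_n^-(\theta),z_n^+(\theta)]$ therefore increase with $\theta$. Taking $w=h_je^{-z^2/2}$ in $\Psi(\theta,q_\theta)=0$ gives
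$$\mathbb E[h_j(Z)\,\mathbb I(Z\in S_\theta)]=0\qquad(1\le j<k,\ \theta\in J).\tag{15}$$

**Step 4: the link.** Choose a smooth cutoff $0\le\eta\le1$, supported in the interior of $J$ and equal to $1$ on $[2\theta_0,\pi-2\theta_0]$. Define
$$F(\theta)=\int_\theta^\pi\eta(t)\sin t\,dt,\qquad f(z)=\int_J\eta(\theta)\sin\theta\;\mathbb I(z\in S_\theta)\,d\theta.$$
Then $f(z_n^\pm(\theta))=F(\theta)$. The function $f$ is constant on a neighborhood of each gap between the intervals $z_n^\pm(J)$. The maps $z_n^\pm$ are smooth with derivatives bounded uniformly in $n$, and their first derivatives are bounded away from zero. Hence $f$ is $C^\infty$ with bounded derivatives, and $0\le f\le2$.

Up to a null set, each set $\{f>y\}$ is $\emptyset$, $\mathbb R$, or some $S_\theta$ with $\theta\in J$. These sets generate the $\sigma$-field of $f$ and are closed under intersection. So (15) gives $\mathbb E[h_j(Z)\mid f(Z)]=0$ for $1\le j<k$. This is item 1.

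By (14), at $z=z_n^\pm(\theta)$ we have
$$f'(z)=\mp(1+o(1))\,\omega\,\eta(\theta)\sin\theta,\qquad f''(z)=O_\delta(\omega^2),\qquad\omega z=2\pi n\pm\theta+o(1).$$
In the gaps, $f'=0$ and $|\sin\omega z|\le\theta_0+o(1)$. Hence $|f'/\omega+\sin\omega z|\le2\theta_0+o(1)$ everywhere. Since $F(\theta)=1+\cos\theta+O(\theta_0^2)$, we also have $f=1+\cos\omega z+O(\theta_0^2)+o(1)$. For small $\theta_0$ this gives item 2, and Lemma A.1 gives item 3. ∎

### A.5 Proof of Theorem 3.1(b) and (c)

**Upper bounds.** Fix $\delta\in(0,1/2)$ and let $k$ be large. If $f$ has a basin of radius $(1+\delta)/\sqrt k$, then Lemma 3.1 gives $\mathrm{IE}(f)\le k/(1+\delta)<k$. If $f$ has a basin of radius $R=(1+2\delta)/\sqrt{2k}$, then Lemmas 3.1 and 3.2 give
$$\mathrm{GE}(f)\le\frac{(1+\delta)^2}{2R^2}+2<k.$$

**Lower bounds.** Theorem 3.2 gives the lower bound in (c). For (b), let $\omega^2=(1+\delta)k$, $p=\Pi_{k-1}\cos\omega z$, and $f=\cos\omega z-p$. Then $\mathrm{IE}(f)\ge k$, and (3) gives $\|p\|\le e^{-ck}$.

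By (4), the generator $z\,\frac d{dz}$ of dilations has norm at most $2k$ on polynomials of degree below $k$. Such polynomials therefore satisfy $\|w(sZ)\|\le e^{2k|\log s|}\|w\|$. For $|\beta-\beta^\star|\le1/\omega$ and $i\le2$, another use of (4) gives
$$\|V\,p^{(i)}(X^\top\beta)\|\le e^{-ck+O(\sqrt k)}.$$
By (9) and Cauchy–Schwarz, the Hessians of the losses for $f$ and for $\cos\omega z$ differ by $o(1)$ on this ball. Lemma A.1, applied to $\cos\omega z$, now gives $R(f)\ge(1-\delta)/\sqrt{(1+\delta)k}$. Finally, let $\delta\to0$. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

**Choice of $s$ and $\ell$.** Let $g=\tanh(f/B)$, $\bar g=g-\mathbb Eg$ and $\Delta=\Delta_m(g)$. Let $\lambda_j$ be the maximum of $s\,\mathbb E[\bar gw^2]$ over univariate polynomials $w$ of unit norm and degree at most $j$. Choose $s$ so that $\lambda_m=\Delta$. The $\lambda_j$ are nondecreasing and $\lambda_0=0$. So some $\ell\le m$ has $\lambda_\ell-\lambda_{\ell-1}\ge\Delta/m$.

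**The PCA output.** The weight $2+s\tanh(Y/B)$ lies in $[1,3]$. Gaussian hypercontractivity gives $\mathbb Ep^4\le9^\ell\|p\|^4$ for degree $\ell$. So Lemma 2.1 applies with $C_4^2=3^{\ell+1}$ and $N\le(d+1)^m$.

Since $|\tanh''|\le1$ and $\mathbb E[\zeta\mid X]=0$, Taylor's theorem gives
$$\big|\mathbb E[\tanh(Y/B)\mid X]-g(Z)\big|\le\sigma^2/(2B^2).$$
The output $p$ therefore satisfies
$$s\,\mathbb E[\bar g(Z)p(X)^2]\ge\lambda_\ell-\eta,\qquad\eta=\sigma^2/B^2+O(3^m\sqrt\epsilon).\tag{16}$$
By (5), $\eta\le10^{-3}R^2\Delta/m^4$ for small $\epsilon$.

**The output is close to a function of $Z$.** Expand $p$ in Hermite polynomials of the coordinates orthogonal to $\beta^\star$. Write $p=p_0(Z)+p_\perp$, where $p_\perp$ collects the terms of positive degree in those coordinates. Multiplication by $\bar g(Z)$ does not couple different terms of this expansion. Each coefficient in $p_\perp$ is a polynomial in $Z$ of degree at most $\ell-1$. Hence
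$$s\,\mathbb E[\bar gp^2]\le\lambda_\ell\|p_0\|^2+\lambda_{\ell-1}\|p_\perp\|^2.$$
With (16), this gives $\|p_\perp\|^2\le\eta m/\Delta$. Let $P$ be the projection onto the orthogonal complement of $\beta^\star$. Then
$$\mathrm{Tr}(P\Gamma P)=\mathbb E|P\nabla p|^2\le m\|p_\perp\|^2\le\eta m^2/\Delta.$$

**The output is not close to a constant.** Let $\tilde p=p-\mathbb Ep$. By the same expansion, the form $\mathbb E[\bar gpq]$ has norm $\Delta$ on multivariate polynomials of degree at most $m$. Since $\mathbb E\bar g=0$,
$$\frac\Delta{2m}\le s\,\mathbb E[\bar gp^2]\le2\Delta\|\tilde p\|+\Delta\|\tilde p\|^2\le3\Delta\|\tilde p\|.$$
The Gaussian Poincaré inequality gives $\mathrm{Tr}\,\Gamma\ge\|\tilde p\|^2\ge1/(36m^2)$.

**Conclusion.** The ratio $\kappa=\mathrm{Tr}(P\Gamma P)/\mathrm{Tr}\,\Gamma$ is at most $0.036R^2$. We have $\lambda_{\max}(\Gamma)\ge\beta^{\star\top}\Gamma\beta^\star=(1-\kappa)\mathrm{Tr}\,\Gamma$, and also $\lambda_{\max}(\Gamma)|Pv|^2\le\kappa\,\mathrm{Tr}\,\Gamma$. Therefore
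$$\min_\pm|\pm v-\beta^\star|^2\le2|Pv|^2\le\frac{2\kappa}{1-\kappa}\le\frac{R^2}4.\qquad∎$$

### B.2 Proof of Lemma 4.2

Constants here depend only on $f$.

**Growth of the loss.** A regular link satisfies Assumption 2.1 of Das et al. (2026) for some small radius. By their Theorem 3.1, $\mathcal L$ is strongly convex on a ball around $\beta^\star$, with radius and modulus independent of $d$. Convexity along rays extends quadratic growth to the whole basin:
$$\langle\nabla\mathcal L(\beta),\beta-\beta^\star\rangle\ge\mathcal L(\beta)\ge c|\beta-\beta^\star|^2\qquad\text{on }\mathcal B(\beta^\star,R).$$

For $|\beta|\le3$, every fixed $L^p$ norm of $f(X^\top\beta)-f(Z)$ is $O(|\beta-\beta^\star|)$. Hölder's inequality gives $|\nabla\mathcal L(\beta)|\le C|\beta-\beta^\star|$. It also bounds the covariance of the sample gradient $(f(X^\top\beta)-Y)f'(X^\top\beta)X$ by $C(|\beta-\beta^\star|^2+\sigma^2)\mathbf I_d$.

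**Descent.** Round all iterates to the grid $\sigma\sqrt{\epsilon/d}\;\mathbb Z^d$, and stop a run before it leaves $\{|\beta|\le3\}$. This ball contains $\exp(\tilde O(d))$ grid points. Apply Lemma 2.2 with a union bound over them. With $\tilde O(d/\epsilon)$ samples, the gradient estimate at every grid point has error at most $C\sqrt\epsilon\,(|\beta-\beta^\star|+\sigma)$. The iterates may therefore depend on the data in any way.

For a small constant step size and small $\epsilon$, these bounds give, inside the basin,
$$|\beta_{t+1}-\beta^\star|\le(1-c')|\beta_t-\beta^\star|+C'\sigma\sqrt\epsilon.$$
The run started from the correct sign stays in the basin. It reaches error $O(\sigma\sqrt\epsilon)$ after $O(\log(1/(\sigma\sqrt\epsilon)))$ steps. Normalizing at most doubles this error. If the other run ends at zero, replace its result by a fixed unit vector.

**Selection.** Let $b_1$ be the candidate from the correct sign and $b_2$ the other. Put $r_i=\mathrm{dist}(b_i,\beta^\star)$ and $r=r_1+r_2$. Keep one nonzero term of (2), of odd degree if $f$ is not even. This gives $\mathcal L(b_i)\ge cr_i^2$. We also have $\mathcal L(b_i)\le Cr_i^2$.

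The difference of the two sample losses has mean $\mathcal L(b_2)-\mathcal L(b_1)$ and variance $O(r^2(r+\sigma)^2)$. Estimate this mean by Lemma 2.2, with a union bound over pairs of grid points, and select by its sign. If $b_2$ is selected, then
$$cr_2^2\le Cr_1^2+C\sqrt\epsilon\,r(r+\sigma).$$
For small $\epsilon$, this implies $r_2=O(r_1+\sigma\sqrt\epsilon)=O(\sigma\sqrt\epsilon)$. ∎

### B.3 Proof of Corollary 4.2

The function $\sqrt\rho$ is continuous and subadditive, so $\rho(r)=O(1+r^2)$. Hence $T\circ f$ is square integrable. Center and normalize it to obtain an $\mathcal H$-valued function $\mathbf f$. The given loss is a constant multiple of $\mathbb E\|\mathbf f(X^\top\beta)-\mathbf f(Z)\|_{\mathcal H}^2$.

Suppose this loss is convex on the ball of radius $(1+2\delta)/\sqrt{2k}$. The proof of Lemma 3.1 and Steps 1–2 of the proof of Lemma 3.2 use only inner products and Hermite expansions. They apply to $\mathbf f$ with products read as inner products in $\mathcal H$. We obtain (8) for the norm of $\hat{\mathbf f}(t)$.

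Let $e\in\mathcal H$ be the unit vector along the larger of the real and imaginary parts of $\hat{\mathbf f}(t)$. The scalar function $f_e=\langle\mathbf f,e\rangle$ is a centered function of $f$ with $\|f_e\|\le1$ and $|\hat f_e(t)|\ge2\exp(-D^{4/5})$. This is all that Step 3 needs, so $\Delta_m(\tanh(f_e/B))>0$. As in Appendix A.5, this gives $\mathrm{GE}(f)\le2m<k$ for large $k$, a contradiction. ∎
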